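\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}

\begin{document}

\title{Persistence of Squeezing in Pulsed Oscillator Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we determine how much squeezing can remain in an ensemble of
undamped harmonic oscillators, classical or quantum, at a given time after
the last pulse. The ensemble starts in equilibrium, and every mode receives
the same train of parametric pulses, whose number, timing and strengths are
free. We show that the optimal reduction in the variance of a coordinate is
the squared Hellinger distance from its noise spectrum to an explicit class
of band-limited spectra. Thus the singular part of the spectrum can be
squeezed away at any delay, while at long delays no echo lowers the noise of
the absolutely continuous part. We also find the decay exponent at a
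power-law band edge, and a closed formula in the limit of a narrow Lorentzian
line.
\end{abstract}

\section{Introduction}

In this paper we ask how long squeezing can be made to outlast the pulses
that produce it. Bloch and Rojo [2000] treated the phonon squeezing of
Garrett et al.\ [1997] as an under-actuated control problem, in which one
pulse acts on all the normal modes of a solid. The noise in an atomic
displacement is then read off at a later moment when it is low. If the
frequencies form a continuum, the modes drift out of phase and the effect
fades. It is natural to ask whether a well designed train of pulses can
bring it back at a prescribed later time.

For spins, dephasing of this kind is undone by an echo, see Hahn [1950] and,
for the control theory, Li and Khaneja [2006]. Merlin and Bianchini [2020]
showed that parametrically pulsed oscillators with a spread of frequencies
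also have echoes. Other oscillator echoes appear in Lv, Zhang and Zhou [2020]
and Skrabulis et al.\ [2026]. These papers analyze particular protocols.
Limits on steady-state squeezing in finite dissipative networks are given by
Massel [2026]. We know of no earlier bound on delayed squeezing that holds
for every pulse train.

Here we find the exact optimum, for every delay and every noise spectrum of
finite total variance. The answer is formula (\ref{main}) below. We assume
that the modes are undamped, start in equilibrium, and all feel the same
change of spring constant. The train may depend on the delay, and its length
is not limited.

Three consequences follow. First, at long delays the noise that can be
removed is exactly that carried by the singular spectrum, and an arbitrarily
weak drive removes it. Second, for an isolated band with power-law edges the
optimal reduction decays with half the exponent of the single-pulse bound.
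For a pinned chain it is of order $t^{-1/2}$, against $O(t^{-1})$ for one
pulse. Third, for a narrow Lorentzian line the optimum is given by a complete
elliptic integral.

We regard the control, read backwards from the moment of observation, as a
potential on a half-line. The link between parametric excitation and
scattering is old, see Popov and Perelomov [1969], and inverse scattering is
used to design NMR pulses, see Epstein [2004]. The point here is that the
delay becomes a linear constraint on the spectral measure, and the variance a
convex function of it. The resulting duality is of a type familiar from
covariance extension, see Byrnes, Gusev and Lindquist [1998]. The closest
relative we know is in Khina, Yeredor and Zamir [2020], who minimize the
integral of a reciprocal spectral density given finitely many covariances.

\section{The Ensemble and its Control}

We consider normal modes $X_\mu$ of unit mass and frequency $\omega_\mu>0$,
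driven by a finite train of pulses which is over by time zero:
\begin{equation}
\ddot X_\mu+\omega_\mu^2X_\mu=u(\tau)X_\mu,\qquad
u(\tau)=\sum_{n=1}^N2\lambda_n\delta(\tau-\tau_n),\quad \tau_n\le0 .
\label{model}
\end{equation}
The real numbers $\lambda_n$ do not depend on $\mu$. In the quantum case
these are the Heisenberg equations. Before the first pulse the modes are
uncorrelated, have mean zero, and satisfy
$\langle\dot X_\mu^2\rangle=\omega_\mu^2\langle X_\mu^2\rangle$ and
$\langle X_\mu\dot X_\mu+\dot X_\mu X_\mu\rangle=0$. This covers the ground
state and the classical and quantum thermal states.

We observe a coordinate $q=\sum_\mu U_{0\mu}X_\mu$ at a time $t>0$. Its
equilibrium noise spectrum is
$\nu=\sum_\mu U_{0\mu}^2\langle X_\mu^2\rangle\delta_{\omega_\mu}$.
At zero temperature this is $\frac12J(\omega)\,d\omega$ in the notation of
Bloch and Rojo.

Put $v(x)=u(t-x)$ for $x\ge0$, so that $v$ vanishes on $[0,t)$. Let
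$\varphi(x,\omega)$ solve
\begin{equation}
-\varphi''+v\varphi=\omega^2\varphi,\qquad
\varphi(0)=0,\quad\varphi'(0)=\omega .
\label{schr}
\end{equation}
For a mode of frequency $\omega$ the Wronskian of $\varphi(x)$ and $X(t-x)$
is constant, which gives
\[
\omega X(t)=\varphi'(x)X(t-x)+\varphi(x)\dot X(t-x).
\]
Taking $x$ so large that $t-x$ precedes all the pulses, we find
\begin{equation}
\langle q^2(t)\rangle=\int W_v\,d\nu,\qquad
W_v(\omega)=\lim_{x\to\infty}
\bigl(\varphi^2+\omega^{-2}\varphi'^2\bigr).
\label{gain}
\end{equation}
For one pulse, applied a time $x$ before the observation, this reduces to the
formula of Bloch and Rojo,
\begin{equation}
W_v=1+\frac{2\lambda}{\omega}\sin2\omega x
+\frac{4\lambda^2}{\omega^2}\sin^2\omega x .
\label{one}
\end{equation}

By the spectral theorem (\ref{gain}) also holds for infinite systems. We
therefore allow $\nu$ to be any finite positive measure on $(0,\infty)$, and
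write
\[
d\nu=j(\omega)\,d\omega+d\nu_s,\qquad q_0^2=\nu((0,\infty)),
\]
with $\nu_s$ singular. The quantity we wish to compute is
\begin{equation}
D(t)=\inf\ \langle q^2(t)\rangle ,
\end{equation}
the infimum being over all trains (\ref{model}). For Gaussian states
$\langle e^{ipq}\rangle=e^{-p^2\langle q^2\rangle/2}$, so $D(t)$ also
determines the best Debye-Waller factor.

The answer involves the space $\mathcal P_t$ of functions
\begin{equation}
G(\omega)=\sqrt{2/\pi}\int_0^tg(x)\sin\omega x\,dx,\qquad
g\in L^2((0,t);\mathbb C).
\label{PW}
\end{equation}
By the Paley-Wiener theorem these are the odd entire functions of exponential
type at most $t$ that are square integrable on $\mathbb R$. We write $\|G\|$
for the norm in $L^2(0,\infty)$, which equals $\|g\|$, and set
\begin{equation}
M(t)=\max_{G\in\mathcal P_t,\ \|G\|=1}
\Bigl(\int_0^\infty\sqrt j\,|G|\,d\omega\Bigr)^2 .
\end{equation}
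The maximum exists. Indeed, weak convergence in the unit ball of
$\mathcal P_t$ implies bounded pointwise convergence, and the integral over
$(R,\infty)$ is at most $(\int_R^\infty j)^{1/2}$. In the next two sections
we prove that $D(t)=M(t)$.

\section{Squeezing as a Scattering Problem}

In this section we prove that $D(t)\ge M(t)$, and describe a convex family of
spectral data which can be realized by controls.

Let $\mathcal V$ be the class of bounded real functions on $[0,\infty)$ with
$\int x|v|\,dx<\infty$. We use three classical facts, for which see
Marchenko [1986], Chapters 2 and 3, and Chadan and Sabatier [1989],
Chapters I--V.

\medskip\noindent
(a) {\it Eigenfunction expansion.} For $v\in\mathcal V$ let $F(\omega)$ be
the Jost function, the value at $x=0$ of the solution asymptotic to
$e^{i\omega x}$. It is analytic in the upper half-plane, continuous up to the
real axis, and tends to $1$ at infinity. In the open half-plane it has
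finitely many zeros $i\kappa_l$, all simple, corresponding to the Dirichlet
eigenvalues $-\kappa_l^2$. For $\omega>0$ the limit in (\ref{gain}) exists,
and
\begin{equation}
0<W_v=|F|^2\le\exp\Bigl(2\int x|v|\,dx\Bigr).
\label{bound}
\end{equation}
There are weights $c_l>0$ such that, for compactly supported $g\in L^2$,
\begin{equation}
\frac\pi2\|g\|^2=\int_0^\infty\Bigl|\int g\,\varphi(x,\omega)\,dx\Bigr|^2
\frac{d\omega}{W_v}
+\sum_lc_l\Bigl|\int g\,\varphi(x,i\kappa_l)\,dx\Bigr|^2 .
\label{parseval}
\end{equation}

\noindent
(b) {\it Marchenko's theorem, in the smooth case.} Let $S$ be continuous on
$\mathbb R$, with $S(-\omega)=\overline{S(\omega)}=1/S(\omega)$, $S(0)=1$ and
winding number $-2n$. Suppose that $1-S$ is the Fourier transform of a
function which is smooth and rapidly decreasing on each closed half-line.
Then for any distinct $\kappa_1,\dots,\kappa_n>0$ and any
$c_1,\dots,c_n>0$ there is a $v\in\mathcal V$ with these eigenvalues and
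weights, and with $F(-\omega)/F(\omega)=S(\omega)$.

\medskip\noindent
(c) {\it The Gelfand-Levitan equation.} Put $w=1/W_v$, suppose that $w-1$ is
rapidly decreasing, and let
\begin{equation}
\Phi(x)=\int_0^\infty(1-\cos\omega x)(w-1)\,d\omega
+\sum_lc_l(\cosh\kappa_lx-1).
\label{Phi}
\end{equation}
With $\Omega(x,y)=[\Phi(x+y)-\Phi(x-y)]/\pi$, the equation
\begin{equation}
K(x,y)+\Omega(x,y)+\int_0^xK(x,y')\Omega(y',y)\,dy'=0,\qquad0\le y\le x,
\label{GL}
\end{equation}
has a unique solution, and $v(x)=2\frac d{dx}K(x,x)$.

\medskip
We first replace pulses by functions. Let $\mathcal V_t$ consist of the
$v\in\mathcal V$ that vanish on $[0,t)$. We claim that
\begin{equation}
D(t)=\inf_{v\in\mathcal V_t}\int W_v\,d\nu .
\label{smooth}
\end{equation}
Given a train, replace each pulse by a narrow bump of the same integral just
to its right. As the widths shrink, the transfer matrices of (\ref{schr})
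converge for each $\omega$, and hence so does $W_v$. In particular the upper
bound in (\ref{bound}) holds for trains. Conversely, given
$v\in\mathcal V_t$, cut it off at a large value of $x$, divide the remaining
support into cells of length $h$, and replace $v$ on each cell by a pulse of
the same integral. This changes the transfer matrix of a cell by $O(h^2)$, so
again $W_v$ converges pointwise. In all these approximations $\int x|v|$
stays bounded, and (\ref{smooth}) follows from (\ref{bound}) by dominated
convergence.

Now let $v\in\mathcal V_t$. On $[0,t]$ we have $\varphi=\sin\omega x$, so
(\ref{parseval}) gives
\begin{equation}
\int_0^\infty\frac{|G|^2}{W_v}\,d\omega\le\|G\|^2,\qquad G\in\mathcal P_t .
\end{equation}
This constraint does not involve the details of the control. By the
Cauchy-Schwarz inequality,
\[
\Bigl(\int\sqrt j\,|G|\,d\omega\Bigr)^2
\le\int jW_v\,d\omega\int\frac{|G|^2}{W_v}\,d\omega
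\le\|G\|^2\int W_v\,d\nu ,
\]
and therefore
\begin{equation}
D(t)\ge M(t).
\label{lower}
\end{equation}

For the converse we prescribe the spectral data. By a {\it datum} we mean a
positive even function $w$ with $w-1$ in the Schwartz class, together with a
finite sum $\sum c_l\delta_{\kappa_l}$, possibly empty, where
$c_l,\kappa_l>0$. The data form a convex set, and the function $\Phi$ of
(\ref{Phi}) depends affinely on the datum.

Every datum comes from some $v\in\mathcal V$. To see this, write
$-\frac12\log w=\int_0^\infty\psi(y)\cos\omega y\,dy$ with $\psi$ an even
Schwartz function, and put
\[
F_0(\omega)=\exp\Bigl(\int_0^\infty\psi(y)e^{i\omega y}dy\Bigr)
\prod_l\frac{\omega-i\kappa_l}{\omega+i\kappa_l},\qquad
S(\omega)=\frac{F_0(-\omega)}{F_0(\omega)} .
\]
Integration by parts shows that $1-S$ has an asymptotic expansion in
$\omega^{-1},\omega^{-2},\dots$ which may be differentiated term by term.
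This gives the condition on the Fourier transform in (b), and the argument
principle gives the winding number. Let $v$ be the potential supplied by (b).
The quotient $F/F_0$ is bounded and analytic in the upper half-plane and even
on the real axis. It therefore extends to a bounded entire function, which
must be $1$. Thus $W_v=|F_0|^2=1/w$.

If $\Phi$ vanishes on $[0,2t]$, then $\Omega$ vanishes on $[0,t]^2$, and
(\ref{GL}) shows that $v\in\mathcal V_t$. We have obtained
\begin{equation}
D(t)\le\int\frac{d\nu}w
\quad\text{for every datum with $\Phi=0$ on $[0,2t]$.}
\label{upper}
\end{equation}

\section{Optimal Squeezing of the Ensemble}

In this section we minimize the right side of (\ref{upper}) by convex
duality.

We need a variant of Akhiezer's extension of the Fej\'er-Riesz theorem (for
the usual form see Boas [1954], Section 7.5). {\it Let $P$ be even and
entire, with $|P(z)|\le Ce^{2t|\operatorname{Im}z|}$. Suppose that $P$ is
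nonnegative and integrable on the real axis, and nonpositive on the imaginary
axis. Then $P=|G|^2$ on $\mathbb R$ for some $G\in\mathcal P_t$.}

To prove this we may assume $P\not\equiv0$. We have $P(z)=z^2p(z^2)$, where
$p$ is entire, of order at most $1/2$, and nonnegative on the whole real
axis. Its real zeros have even multiplicity and its other zeros come in
conjugate pairs. Keeping one zero from each pair in the Hadamard product, we
get an entire $p_1$ of order at most $1/2$ with $|p_1|^2=p$ on $\mathbb R$.
Then $G(z)=zp_1(z^2)$ is odd, has order at most one, and satisfies
$|G|^2=|P|$ on both axes. The Phragm\'en-Lindel\"of theorem, applied to
$G(z)e^{\pm itz}$ in each quadrant, gives
$|G(z)|\le\sqrt Ce^{t|\operatorname{Im}z|}$. Since $G\in L^2(\mathbb R)$, it
lies in $\mathcal P_t$.

Now write $M=M(t)$, and consider the convex subset of
$C[0,2t]\times\mathbb R$
\[
\mathcal C=\Bigl\{(\Phi|_{[0,2t]},b):\ \Phi\text{ comes from a datum with }
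\int w^{-1}d\nu\le b\Bigr\}.
\]
We show that $(0,M)$ lies in the closure of $\mathcal C$.

If it does not, the Hahn-Banach theorem gives a finite signed measure $m$ on
$[0,2t]$, a real number $\beta$ and an $\epsilon>0$ such that
$\int\Phi\,dm+\beta b\ge\beta M+\epsilon$ on $\mathcal C$. Letting
$b\to\infty$ shows that $\beta\ge0$. Put
\[
P(z)=\int(1-\cos zx)\,dm(x).
\]
This function is even and entire, is real on both axes, and is bounded by
$Ce^{2t|\operatorname{Im}z|}$. For every datum,
\begin{equation}
\int_0^\infty P\,(w-1)\,d\omega-\sum_lc_lP(i\kappa_l)
+\beta\int\frac{d\nu}w\ \ge\ \beta M+\epsilon .
\label{sep}
\end{equation}
Taking one large weight $c_l$ shows that $P\le0$ on the imaginary axis.
Taking $w-1$ to be a large multiple of a nonnegative bump shows that $P\ge0$
on the real axis.

We now use (\ref{sep}) with no eigenvalues. It remains true for every Borel
function $w$ on $(0,\infty)$ with $1/n\le w\le n$ and $w=1$ on $(R,\infty)$.
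Indeed, such a $w$ is a limit in $L^1(d\omega+d\nu)$ of smooth functions with
the same bounds which equal $1$ near zero and beyond $R+1$. On $(0,R]$ we
take $w=n$ on a Lebesgue null set carrying $\nu_s$, and elsewhere we let $w$
minimize $Pw+\beta j/w$ over $[1/n,n]$. As $n\to\infty$ this minimum
decreases to $2\sqrt{\beta jP}$, so that
\begin{equation}
2\sqrt\beta\int_0^R\sqrt{jP}\,d\omega-\int_0^RP\,d\omega
+\beta\,\nu((R,\infty))\ \ge\ \beta M+\epsilon .
\label{sepR}
\end{equation}
The first term is at most $2(\beta q_0^2\int_0^RP)^{1/2}$. Hence
$\int_0^RP$ is bounded in $R$, and $P$ is integrable. By the factorization
above, $P=|G|^2$ with $G\in\mathcal P_t$. Letting $R\to\infty$ in
(\ref{sepR}) and using the definition of $M$, we get
\[
2\sqrt{\beta M}\,\|G\|-\|G\|^2\ge\beta M+\epsilon .
\]
This says that $(\|G\|-\sqrt{\beta M})^2\le-\epsilon$, a contradiction.

Thus for each $\eta>0$ there is a datum with $|\Phi|<\eta$ on $[0,2t]$ and
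$\int w^{-1}d\nu<M+\eta$. It remains to make $\Phi$ vanish exactly. By
continuity $|\Phi|<\eta$ on $[-L,L]$ for some $L\in(2t,3t)$. Choose a smooth
even $\chi$ supported in $(-L,L)$, with $0\le\chi\le1$ and $\chi=1$ on
$[0,2t]$, and set
\begin{equation}
r(\omega)=\frac2\pi\int_0^\infty\chi(x)\Phi(x)\cos\omega x\,dx .
\label{corr}
\end{equation}
This is an even Schwartz function with $|r|\le\theta$, where $\theta=2t\eta$.
Since $\Phi(0)=0$, Fourier inversion gives
\[
\int_0^\infty(1-\cos\omega x)\,r(\omega)\,d\omega=-\chi(x)\Phi(x).
\]
For $\theta<1$ define a new datum by
\[
\tilde w=\theta+(1-\theta)(w+r),\qquad\tilde c_l=(1-\theta)c_l .
\]
Then $\tilde w\ge(1-\theta)w$, and $\tilde\Phi=(1-\theta)(1-\chi)\Phi$
vanishes on $[0,2t]$. By (\ref{upper}),
\[
D(t)\le\frac{M+\eta}{1-2t\eta}.
\]
We let $\eta\to0$ and combine this with (\ref{lower}). We also note that, for
$\|G\|=1$, the minimum of $\int(\sqrt j-c|G|)^2$ over $c\ge0$ is
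$\int j-(\int\sqrt j\,|G|)^2$. This proves our main result.

\medskip
{\it For the system {\rm(\ref{model})} started in equilibrium, with any
finite noise spectrum $d\nu=j\,d\omega+d\nu_s$ on $(0,\infty)$ and any delay
$t>0$,}
\begin{equation}
\boxed{\ \begin{aligned}
D(t)&=\max_{G\in\mathcal P_t,\ \|G\|=1}
\Bigl(\int_0^\infty\sqrt j\,|G|\,d\omega\Bigr)^2\\
&=\int_0^\infty j\,d\omega
-\min_{G\in\mathcal P_t}\int_0^\infty\bigl(\sqrt j-|G|\bigr)^2d\omega .
\end{aligned}\ }
\label{main}
\end{equation}

The optimal reduction $q_0^2-D(t)$ is therefore the mass of $\nu_s$ plus the
minimum in the second line. That sum is the squared Hellinger distance
(without the customary factor $\frac12$) from $\nu$ to the measures
$|G|^2d\omega$, $G\in\mathcal P_t$.

\section{Squeezing and Dephasing}

In this section we use (\ref{main}) to see how the optimum depends on the
delay. We treat general spectra first, and then a single phonon band.

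The spaces $\mathcal P_t$ increase with $t$, and their union is dense in
$L^2(0,\infty)$. A nonzero member of $\mathcal P_t$ has only isolated zeros.
Hence {\it $D$ vanishes identically if $\nu$ is singular, is positive for all
$t>0$ otherwise, and increases to}
\begin{equation}
\lim_{t\to\infty}D(t)=\int_0^\infty j\,d\omega .
\label{noecho}
\end{equation}
For an absolutely continuous spectrum this limit is the equilibrium variance.
A late echo may produce a dip in the noise, but the bottom of the dip is at
least $q_0^2-o(1)$, uniformly over all trains.

A finite crystal has $D=0$. However, for a fixed train $W_v$ is bounded and
continuous, so the variance is continuous under weak convergence of $\nu$.
A fixed train applied to larger and larger crystals therefore obeys, in the
limit, the bound for the infinite one.

For short delays, (\ref{PW}) gives
$|G(\omega)|\le\omega(2t^3/3\pi)^{1/2}\|G\|$. For $g(x)=x$ and fixed $\omega$
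the ratio of the two sides tends to one as $t\to0$. If
$0<\int\omega\sqrt j\,d\omega<\infty$, dominated convergence yields
\begin{equation}
D(t)\sim\frac{2t^3}{3\pi}\Bigl(\int_0^\infty\omega\sqrt j\,d\omega\Bigr)^2,
\qquad t\to0 .
\end{equation}

We next show that no strong drive is needed to reach the level
(\ref{noecho}). Fix $t,\eta>0$, and choose a compact Lebesgue null set
$Z\subset(0,\infty)$ outside which $\nu_s$ has mass less than $\eta$. Take
smooth even $s_n\ge0$, supported in a fixed bounded interval, with
$s_n=1/\eta$ on $Z$ and $\int s_n\to0$. Let $r_n$ be the correction
(\ref{corr}) for the datum $1+s_n$, with a fixed $\chi$. The functions $\Phi$
of these data tend to zero with all derivatives, so $r_n\to0$ in the Schwartz
space. For large $n$ the function $w=1+s_n+r_n$ is at least $\frac12$, and is
the datum of some $v_n\in\mathcal V_t$. Moreover
\[
\limsup_{n\to\infty}\int W_{v_n}d\nu\le\int j\,d\omega+\eta(1+q_0^2).
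\]

To estimate $v_n$ we work in the real space
$L^2(\frac2\pi|w-1|\,d\omega)$ on $(0,\infty)$. Let $e_x(\omega)=\sin\omega x$,
let $\Sigma$ be multiplication by the sign of $w-1$, and let
$B_xf=\int_0^x(f,e_y)e_y\,dy$. Split $f=f_++f_-$ according to the sign of
$w-1$. Since $w\ge\frac12$, Plancherel's theorem gives
$(f_-,B_xf_-)\le\frac12\|f_-\|^2$, and so
\[
(\Sigma f,(\Sigma+B_x)f)=\|f\|^2+(f_+,B_xf_+)-(f_-,B_xf_-)\ge\tfrac12\|f\|^2 .
\]
The self-adjoint operator $\Sigma+B_x$ thus has an inverse of norm at most
$2$. Put $f_x=(\Sigma+B_x)^{-1}e_x$. Since $\Omega(x,y)=(e_x,\Sigma e_y)$,
equation (\ref{GL}) is solved by $K(x,y)=-(f_x,e_y)$. Differentiating,
\[
|v_n(x)|=\bigl|2(e_x,f_x)^2-4(\partial_xe_x,f_x)\bigr|
\le8\|e_x\|^4+8\|e_x\|\,\|\partial_xe_x\| .
\]
The right side tends to zero uniformly in $x$, because
$\int(1+\omega^2)|w-1|\,d\omega\to0$. We may cut off $v_n$ as in Section 3.
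Thus {\it for every finite $\nu$, every delay and every $\epsilon>0$, some
drive of finite duration with $|u|\le\epsilon$ gives
$\langle q^2(t)\rangle\le\int j\,d\omega+\epsilon$.}

We turn to a single band. Suppose that $\nu_s=0$ and
\begin{equation}
j(\omega)=[(\omega-\omega_1)(\omega_2-\omega)]^\gamma\,h(\omega)
\quad\text{for }0<\omega_1<\omega<\omega_2,
\label{band}
\end{equation}
with $j=0$ elsewhere. Here $\gamma>-1$, and $h$ is smooth and positive on
$[\omega_1,\omega_2]$. An atom in an infinite nearest-neighbor chain with
on-site springs has $\gamma=-\frac12$. By the standard endpoint estimate
(Erd\'elyi [1956], Section 2.8), the Fourier transform of a function of the
form (\ref{band}) is $O(x^{-1-\gamma})$.

Minimizing over $\lambda$ in (\ref{one}), we see that one pulse at $x\ge t$
reduces the variance by at most
\begin{equation}
\frac{\bigl(\int\omega^{-1}\sin2\omega x\;j\,d\omega\bigr)^2}
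{4\int\omega^{-2}\sin^2\omega x\;j\,d\omega}=O(t^{-2-2\gamma}),
\label{single}
\end{equation}
since the denominator has a positive limit as $x\to\infty$.

For trains, take for $G$ in the second line of (\ref{main}) the orthogonal
projection of $\sqrt j$ on $\mathcal P_t$. The sine transform of $\sqrt j$ is
$O(x^{-1-\gamma/2})$, so
\[
q_0^2-D(t)\le\|\sqrt j-G\|^2=O(t^{-1-\gamma}).
\]
This order is attained. Otherwise there are $t_n\to\infty$ and
$G_n\in\mathcal P_{t_n}$ with $t_n^{1+\gamma}\|\sqrt j-|G_n|\|^2\to0$. We
magnify the upper edge by setting
\[
H_n(\xi)=t_n^{\gamma/2}G_n(\omega_2+\xi/t_n),\qquad
f_n(\xi)=t_n^{\gamma/2}\sqrt{j(|\omega_2+\xi/t_n|)} .
\]
Then $|H_n|-f_n\to0$ in $L^2(\mathbb R)$. We have $f_n^2\le C|\xi|^\gamma$
for $|\xi|\le t_n(\omega_2-\omega_1)/2$, and
$\int f_n^2=2q_0^2t_n^{1+\gamma}$. For an integer $N>(1+\gamma)/2$ the
functions $H_n(\xi)(\sin\xi/\xi)^N$ are therefore bounded in
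$L^2(\mathbb R)$. They have exponential type at most $N+1$, so a subsequence
converges locally uniformly to an entire function. But $f_n(\xi)$ tends to
zero for $\xi>0$, and to a positive multiple of $|\xi|^{\gamma/2}$ for
$\xi<0$. The entire limit then vanishes on a half-line without vanishing
identically, which is impossible.

Hence {\it for the band {\rm(\ref{band})} there are constants $c,C>0$ such
that, for all large $t$,}
\begin{equation}
c\,t^{-1-\gamma}\le q_0^2-D(t)\le C\,t^{-1-\gamma}.
\end{equation}
The exponent is half that in (\ref{single}).

\section{Squeezing of a Lorentzian Line}

We finish with a case where the optimum can be evaluated. Normalize
$q_0^2=1$, and consider a family of spectra $j\,d\omega$ whose center
$\omega_0$ tends to infinity, with
\begin{equation}
j(\omega_0+\xi)\to\ell(\xi)=\frac{\Gamma/\pi}{\xi^2+\Gamma^2}
\quad\text{in }L^1(\mathbb R).
\label{line}
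\end{equation}
The width $\Gamma$ and the delay $t$ are held fixed. An example is the
normalized form of the spectrum
$J\propto\omega/[\alpha^2\omega^2+(\omega^2-\omega_0^2)^2]$ that Bloch and
Rojo found for Lamb's model, with $\Gamma=\alpha/2$.

Put $k=e^{-2\Gamma t}$ and $z=e^{2it\xi}$, and let
\[
\sigma=\frac1{2\pi}\int_0^{2\pi}\frac{d\vartheta}{|1-ke^{i\vartheta}|}
=\sum_{n\ge0}\binom{-1/2}{n}^2k^{2n}=\frac2\pi\mathbf K(k),
\]
where $\mathbf K$ is the complete elliptic integral of the first kind with
modulus $k$. Since $\int\ell\,z^nd\xi=k^{|n|}$, the image of $\ell\,d\xi$ on
the unit circle is the Poisson measure
$(1-k^2)|1-ke^{i\vartheta}|^{-2}d\vartheta/2\pi$. Consequently
\begin{equation}
\int\ell\,|1-kz|^2d\xi=1-k^2,\qquad
\int\ell\,|1-kz|\,d\xi=(1-k^2)\sigma .
\label{poisson}
\end{equation}

For the lower bound take
\[
H(\xi)=\sqrt{\Gamma/\pi}\int_{-t}^te^{-\Gamma(x+t)}e^{i\xi x}dx,
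\qquad\text{so that}\quad|H|=\sqrt\ell\,|1-kz| .
\]
The function $G(\omega)=H(\omega-\omega_0)-H(-\omega-\omega_0)$ belongs to
$\mathcal P_t$, and its second term tends to zero in $L^2(0,\infty)$. By
(\ref{main}) and (\ref{poisson}), $\liminf D(t)\ge(1-k^2)\sigma^2$.

For the upper bound we exhibit the trains. Formula (\ref{main}) shows that
$\sqrt{D(t)}$ is a Lipschitz function of $\sqrt j\in L^2$. In computing the
limit we may therefore assume that $j$ vanishes below $\omega_0/2$.

Between pulses write $\varphi=\operatorname{Im}(\overline Ye^{i\omega x})$.
Then $Y=1$ near $x=0$, and $W_v$ is the final value of $|Y|^2$. A pulse at
$x_n=t-\tau_n$ acts by
\[
Y\mapsto(1+i\lambda_n/\omega)\,Y
-i(\lambda_n/\omega)\,e^{2i\omega x_n}\,\overline Y .
\]
Take $\lambda_n=\omega_0\mu_n$, and choose $x_n\in[nt,nt+\pi/\omega_0)$ so
that $e^{2i\omega_0x_n}$ is a prescribed phase $\zeta_n$. For
$\omega=\omega_0+\xi$ with $\xi$ fixed, the recursion tends to
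\begin{equation}
Y_n=(1+i\mu_n)Y_{n-1}-i\mu_n\zeta_nz^n\,\overline{Y_{n-1}} .
\label{rec}
\end{equation}
Polynomial recursions of this kind underlie the Shinnar-Le Roux design of NMR
pulses, see Pauly et al.\ [1991].

Let $\phi_n^*$ be the reversed orthonormal polynomials on the unit circle for
the probability measure $(\sigma|1-kz|)^{-1}d\vartheta/2\pi$. They satisfy
Szeg\H o's recursion
\[
\phi_n^*=(1-|a_n|^2)^{-1/2}
\bigl(\phi_{n-1}^*-a_nz^n\,\overline{\phi_{n-1}^*}\bigr),\qquad\phi_0^*=1,
\]
with $|a_n|<1$. Since the weight is positive and smooth, $|\phi_n^*|^2$
converges uniformly to its reciprocal $\sigma|1-kz|$ (Simon [2005],
Sections 1.5 and 5.2).

Set $\mu_n=|a_n|(1-|a_n|^2)^{-1/2}$. The coefficients of the two recursions
then have the same moduli. We can choose the $\zeta_n$ one after another so
that each $Y_n$ is $\phi_n^*$ times a constant phase. For a fixed number $N$
of pulses, $W_v\le\prod_n(1+4\mu_n)^2$ when $\omega\ge\omega_0/2$. The
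variance therefore tends to $\int\ell\,|\phi_N^*|^2d\xi$ as
$\omega_0\to\infty$. By (\ref{poisson}) this tends to $(1-k^2)\sigma^2$ as
$N\to\infty$, which matches the lower bound.

We conclude that {\it in the narrow-line limit {\rm(\ref{line})},}
\begin{equation}
\frac{D(t)}{q_0^2}\ \longrightarrow\
(1-k^2)\Bigl(\frac2\pi\mathbf K(k)\Bigr)^2,\qquad k=e^{-2\Gamma t}.
\label{elliptic}
\end{equation}

With one pulse in (\ref{rec}) the best phase gives the variance
$1+2\mu^2-2k\mu\sqrt{1+\mu^2}$, whose minimum is $\sqrt{1-k^2}$. For small
$\Gamma t$ this is asymptotic to $2\sqrt{\Gamma t}$, while (\ref{elliptic})
is asymptotic to $(4/\pi^2)\,\Gamma t\log^2(\Gamma t)$. For large $\Gamma t$
both are $1-k^2/2+O(k^4)$, and the extra pulses gain almost nothing.

One can compare (\ref{elliptic}) with Lamb's model itself, where the pulse
acts only on the oscillator attached to the string. The weak-coupling formula
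of Bloch and Rojo for that case, minimized over the strength and phase of the
pulse, gives $1-k$. So for the same line shape, the best squeezing of the
ensemble dies out at twice the rate of the damped oscillator, even though the
ensemble dissipates nothing.

To summarize, the least variance available at a given time after the last
common pulse is given by (\ref{main}), and depends only on the absolutely
continuous part of the noise spectrum. The general proof does not estimate
how many pulses are needed to approach this value. It also leaves open the
cases of damped modes and of pulse strengths that vary from mode to mode.

\bigskip
\noindent{\bf References}
\begin{description}

\item Bloch, A.M. and A.G. Rojo [2000] Control of squeezed states,
arXiv:cond-mat/0002345.

\item Boas, R.P. [1954] {\it Entire Functions}, Academic Press, New York.

\item Byrnes, C.I., S.V. Gusev and A. Lindquist [1998] A convex optimization
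approach to the rational covariance extension problem, {\it SIAM J. Control
Optim.} {\bf 37}, 211--229.

\item Chadan, K. and P.C. Sabatier [1989] {\it Inverse Problems in Quantum
Scattering Theory}, Second Edition, Springer, New York.

\item Epstein, C.L. [2004] Minimum energy pulse synthesis via the inverse
scattering transform, {\it J. Magn. Reson.} {\bf 167}, 185--210.

\item Erd\'elyi, A. [1956] {\it Asymptotic Expansions}, Dover, New York.

\item Garrett, G.A., A.G. Rojo, A.K. Sood, J.F. Whitaker and R. Merlin [1997]
Vacuum squeezing of solids: macroscopic quantum states driven by light
pulses, {\it Science} {\bf 275}, 1638--1640.

\item Hahn, E.L. [1950] Spin echoes, {\it Phys. Rev.} {\bf 80}, 580--594.

\item Khina, A., A. Yeredor and R. Zamir [2020] Monotonicity of the
trace-inverse of covariance submatrices and two-sided prediction,
arXiv:2011.10810.

\item Li, J.-S. and N. Khaneja [2006] Control of inhomogeneous quantum
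ensembles, {\it Phys. Rev. A} {\bf 73}, 030302.

\item Lv, C., R. Zhang and Q. Zhou [2020] SU(1,1) echoes for breathers in
quantum gases, arXiv:2008.04881.

\item Marchenko, V.A. [1986] {\it Sturm-Liouville Operators and
Applications}, Birkh\"auser, Basel.

\item Massel, F. [2026] Quantum limits on squeezing, arXiv:2604.22500.

\item Merlin, R. and A. Bianchini [2020] Echoes of a squeezed oscillator,
arXiv:2006.06299.

\item Pauly, J., P. Le Roux, D. Nishimura and A. Macovski [1991] Parameter
relations for the Shinnar-Le Roux selective excitation pulse design
algorithm, {\it IEEE Trans. Med. Imaging} {\bf 10}, 53--65.

\item Popov, V.S. and A.M. Perelomov [1969] Parametric excitation of a
quantum oscillator, {\it Sov. Phys. JETP} {\bf 29}, 738.

\item Simon, B. [2005] {\it Orthogonal Polynomials on the Unit Circle,
Part 1}, American Mathematical Society, Providence.

\item Skrabulis, M., M. Colombano Sosa, N. Carlon Zambon, A. Militaru,
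M. Rossi, L. Novotny and M. Frimmer [2026] Shot-to-shot noise cancellation
for parametric oscillators, arXiv:2604.02175.

\end{description}

\end{document}
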